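# Sharp Step Size Thresholds for a Modified Proximal Point Algorithm in Geodesic Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Garodia, Mahdi and Wasnik proved Δ-convergence of a modified proximal point algorithm in complete CAT(0) spaces for steps $\lambda_t\ge\lambda>0$. We determine how far this hypothesis can be weakened when the weights are constant, the nonexpansive mappings are single-valued, and a common solution exists. For bounded steps, the critical lower bound has order $1/\log\log t$. For nonincreasing steps it is $(\log t)^{-(1+o(1))\log_2\log\log t}$. A doubling sequence of steps guarantees convergence if and only if $\liminf\sqrt t\,\lambda_t>0$. Sharpness is shown by iterates that fail to converge weakly in a Hilbert space, for one linear mapping and an extended-valued sublinear objective. For power steps, the critical exponent $1/2$ persists for compact-valued mappings with the endpoint condition and Nadler's selection rule.

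**Key Words:** Proximal point algorithm, vanishing step sizes, CAT(0) space, nonexpansive mappings, counterexample.

## Contents

1. Introduction
2. Preliminaries
3. Main Results
4. Conclusion

## 1. Introduction

Let $E$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:E\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm of Martinet [2] and Rockafellar [3] seeks a minimizer of $f$ by iterating $p_{t+1}=J_{\lambda_t}p_t$, where

$$J_\lambda p=\arg\min_{q\in E}\Big[f(q)+\frac1{2\lambda}d^2(q,p)\Big].\tag{1.1}$$

When a minimizer exists, $\sum\lambda_t=\infty$ suffices for weak convergence in Hilbert spaces (Brézis and Lions [4]) and for Δ-convergence in complete CAT(0) spaces (Bačák [5]). For resolvents of monotone operators, the corresponding condition is $\sum\lambda_t^2=\infty$; see [4] and the recent extension [6].

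Many authors have combined (1.1) with fixed point iterations, in order to find a minimizer that is also fixed by given nonexpansive mappings. Examples are the schemes of Cholamjiak, Abdou and Cho [7], Suantai and Phuengrattana [8], and Garodia, Mahdi and Wasnik [1]. These results require $\lambda_t\ge\lambda>0$.

Vanishing parameters have been studied for related differential inclusions. Attouch and Czarnecki [9] proved weak convergence for two subdifferentials, under growth and integrability conditions. Attouch, Cabot and Czarnecki [10, Corollary 2.3] treated general monotone operators and obtained weak convergence of averages, under maximality and integrability conditions.

In this paper we ask how small the steps in the algorithm of [1] may be. For constant weights and single-valued mappings with a common solution, we find three sharp thresholds.

| Class of steps | Sharp condition guaranteeing Δ-convergence |
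|---|---|
| all $\lambda_t\in[l_t,u_t]$, with $l_t\downarrow0$ and $u_t$ nondecreasing | $u_t/l_t=O(\log\log t)$ |
| nonincreasing | $\limsup\dfrac{\log(1/\lambda_t)}{\log\log t\,\log\log\log t}<\dfrac1{\log2}$ |
| doubling (Definition 3) | $\liminf\sqrt t\,\lambda_t>0$ |

The first and third conditions are necessary and sufficient. In the second, convergence can fail when equality holds. In particular, neither $\sum\lambda_t=\infty$ nor $\sum\lambda_t^2=\infty$ is enough, and enlarging the steps can destroy the guarantee. We know of no earlier form of these thresholds. We also examine multi-valued mappings and real-valued objectives.

Our examples pass a unit vector slowly along an orthonormal sequence. This idea comes from the counterexamples to *strong* convergence in [11,12,13]. The use of a long curve with square-summable steps is close to Bauschke and Tung [14], and our tridiagonal matrices are those of perfect state transfer [15]. To defeat *weak* convergence, we use the resolvent in two further ways: to hold back a fast rotation until the step size drops, and to lead the iterates repeatedly back towards one direction.

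## 2. Preliminaries

We write $(1-a)x\oplus ay$ for the point of $[x,y]$ at distance $a\,d(x,y)$ from $x$.

**Lemma 2.1** ([16]) *For $x,y,x',y',o\in X$ and $a\in[0,1]$:*

*(i) $d^2((1-a)x\oplus ay,o)\le(1-a)d^2(x,o)+a\,d^2(y,o)-a(1-a)d^2(x,y)$;*

*(ii) $d((1-a)x\oplus ay,(1-a)x'\oplus ay')\le(1-a)d(x,x')+a\,d(y,y')$;*

*(iii) $d^2(x,y')+d^2(y,x')\le d^2(x,y)+d^2(y,y')+d^2(y',x')+d^2(x',x)$.*

For positive $a_1,a_2,a_3$ with sum one, $\oplus a_jx_j$ is formed by two successive geodesic combinations, with any fixed bracketing. Applying (ii) twice and (i) twice gives

$$d^2(\oplus a_jx_j,\oplus a_jx_j')\le\sum a_jd^2(x_j,x_j'),\tag{2.1}$$

$$d^2(\oplus a_jx_j,o)\le\sum a_jd^2(x_j,o)-c\operatorname{diam}^2\{x_1,x_2,x_3\},\tag{2.2}$$

where $c>0$ depends only on the weights. For (2.2), note that the diameter is at most the sum of the lengths of the two geodesics used.

**Definition 1** *A bounded sequence Δ-converges to $z$ if, for each subsequence $\{x_t\}$, the point $z$ is the unique minimizer of $\limsup d(x_t,\cdot)$. This minimizer is called the asymptotic center.*

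Every bounded sequence in $E$ has a subsequence that Δ-converges to a point of $E$. In Hilbert spaces, Δ-convergence is weak convergence [16,17].

**Definition 2** *A mapping $S$ from $E$ to its nonempty compact subsets is nonexpansive if the Hausdorff distance between $Sx$ and $Sy$ is at most $d(x,y)$. A point $x$ is fixed if $x\in Sx$.*

Single-valued mappings are included as a special case. The next lemma is the standard argument used in [1, Theorem 3.2].

**Lemma 2.2** *(i) If $S$ is as in Definition 2, $\{x_t\}\subset E$ Δ-converges to $z$, and $\operatorname{dist}(x_t,Sx_t)\to0$, then $z\in Sz$.*

*(ii) Let $\emptyset\ne\Omega\subset E$. Suppose that $d(p_t,z)$ converges for each $z\in\Omega$, and that all Δ-limits of subsequences of $\{p_t\}$ lie in $\Omega$. Then $\{p_t\}$ Δ-converges to a point of $\Omega$.*

**Proof.** (i) Choose $z_t\in Sz$ with $d(x_t,z_t)\le\operatorname{dist}(x_t,Sx_t)+d(x_t,z)$. A subsequence of $\{z_t\}$ converges to some $z'\in Sz$, and uniqueness of the asymptotic center gives $z'=z$.

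(ii) A given subsequence has a further subsequence with a Δ-limit $z\in\Omega$. Since $d(p_t,z)$ converges, $z$ is the asymptotic center both of the given subsequence and of the whole sequence. ∎

**Lemma 2.3** ([16]; see also [1, Lemmas 2.7–2.10]) *The resolvent $J_\lambda$ is nonexpansive, its fixed points are the minimizers of $f$, and*

$$d^2(J_\lambda p,y)+d^2(p,J_\lambda p)+2\lambda f(J_\lambda p)\le d^2(p,y)+2\lambda f(y)\qquad(p,y\in E).\tag{2.3}$$

*For $0<\mu\le\lambda$,*

$$d(p,J_\mu p)\le d(p,J_\lambda p),\qquad d(J_\mu p,J_\lambda p)\le(1-\mu/\lambda)\,d(p,J_\lambda p).\tag{2.4}$$

The first inequality in (2.4) follows by comparing the two minimization problems, and the second from the resolvent identity.

**Definition 3** *A positive sequence $\{\lambda_t\}$ is doubling if there is $K$ such that $\lambda_s\le K\lambda_t$ whenever $t/2\le s\le2t$.*

## 3. Main Results

Throughout, we fix positive constant weights with

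$$\alpha+\beta+\gamma=\psi+\kappa+\phi=\delta+\eta+\xi=1,$$

and put $\nu=\gamma\kappa\xi$. Let $G_1,G_2,G_3$ be single-valued and $S_1,S_2,S_3$ compact-valued nonexpansive mappings of $E$. Let $\Omega$ be the set of their common fixed points that minimize $f$. As in [1], assume that $\Omega\neq\emptyset$ and that the endpoint condition $S_jx=\{x\}$ holds for $x\in\Omega$. For $p_1\in E$ and $\lambda_t>0$, the algorithm of [1] is

$$\begin{cases}w_t=J_{\lambda_t}p_t,\\ r_t=\alpha p_t\oplus\beta w_t'\oplus\gamma w_t'',& w_t'\in S_1p_t,\ \ w_t''\in S_2w_t,\\ q_t=\psi p_t\oplus\kappa w_t'''\oplus\phi G_1p_t,& w_t'''\in S_3r_t,\\ p_{t+1}=\delta G_1p_t\oplus\eta G_2p_t\oplus\xi G_3q_t.\end{cases}\tag{3.1}$$

**Definition 4** *The sequence $\{\lambda_t\}$ is admissible if $\{p_t\}$ Δ-converges to a point of $\Omega$ for all such $X,E,f,G_j,S_j,p_1$ in which the $S_j$ are single-valued.*

Normalize $\min f=0$, fix $o\in\Omega$, and put

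$$\rho_\lambda(p)=\max_j\{d(p,J_\lambda p),\ d(p,G_jp),\ \operatorname{dist}(p,S_jp)\},$$

$$D_t=d^2(p_t,o)-d^2(p_{t+1},o),\qquad \varepsilon_n=\sum_{t\ge n/2}D_t.$$

By (2.4), $\rho_\lambda(p)$ is nondecreasing in $\lambda$. When the $S_j$ are single-valued, we write (3.1) as $p_{t+1}=M_{\lambda_t}p_t$. The letter $C$ denotes constants that do not depend on the time indices.

**Lemma 3.1** *(i) If one step of (3.1) with parameter $\lambda$ takes $p$ to $p^+$, then*

$$\rho_\lambda(p)^2+d^2(p,p^+)+\lambda f(J_\lambda p)\le C\,[d^2(p,o)-d^2(p^+,o)].\tag{3.2}$$

*In particular, $D_t\ge0$ and $\varepsilon_n\to0$.*

*(ii) If there are $y_n\in E$ with $d(p_n,y_n)\to0$ and $f(y_n)\to0$, then $\{p_t\}$ Δ-converges to a point of $\Omega$.*

*(iii) If the $S_j$ are single-valued, then $M_\lambda$ is nonexpansive, and for $\lambda\le\mu$,*

$$d(p,M_\lambda p)\le4\rho_\mu(p),\tag{3.3}$$

$$d^2(M_\lambda p,M_\mu\bar p)\le d^2(p,\bar p)+2\mu f(J_\lambda p).\tag{3.4}$$

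**Proof.** (i) Let $w,r,q$ be the intermediate points, and let $d_1,d_2,d_3$ be the diameters of the three triples combined in (3.1). The endpoint condition, (2.2) and (2.3) give

$$\begin{aligned}d^2(r,o)&\le d^2(p,o)-\gamma[d^2(p,w)+2\lambda f(w)]-cd_1^2,\\ d^2(q,o)&\le(1-\kappa)d^2(p,o)+\kappa d^2(r,o)-cd_2^2,\\ d^2(p^+,o)&\le(1-\xi)d^2(p,o)+\xi d^2(q,o)-cd_3^2.\end{aligned}$$

Also $d(p,r)\le d_1$ and $d(p,q)\le d_2$. By nonexpansiveness and the triangle inequality, both $\rho_\lambda(p)$ and $d(p,p^+)$ are at most $d(p,w)+d_1+2d_2+d_3$. This proves (3.2).

(ii) By (2.3), $d(p_n,J_1p_n)\to0$. By (i), the residuals of the six mappings tend to zero, and the distance to each point of $\Omega$ is nonincreasing. Apply Lemma 2.2.

(iii) With $\rho=\rho_\mu(p)$, we have successively $d(p,r)\le2\rho$, $d(p,q)\le3\rho$ and $d(p,p^+)\le4\rho$. This is (3.3).

Put $w=J_\lambda p$ and $\bar w=J_\mu\bar p$. Three applications of (2.1) yield

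$$d^2(M_\lambda p,M_\mu\bar p)\le(1-\nu)d^2(p,\bar p)+\nu d^2(w,\bar w).\tag{3.5}$$

Add (2.3) for $(\lambda,p,\bar w)$ and for $(\mu,\bar p,w)$, and use Lemma 2.1(iii). The result is

$$d^2(w,\bar w)\le d^2(p,\bar p)+2(\mu-\lambda)(f(w)-f(\bar w)).$$

Together with (3.5) and $f\ge0$, this gives nonexpansiveness and (3.4). ∎

The next lemma compares $\{p_t\}$ with an orbit whose step size changes only a few times.

**Lemma 3.2** *Let the $S_j$ be single-valued. Let $k\ge1$, $L\ge2$ and $n>U:=L^{2^{k+2}}$ be integers, and put $W=\{t:n-U\le t<n-L\}$. Let $\{\mu_t\}_{n-U\le t\le n}$ be nonincreasing and take at most $k$ values. Suppose that $\mu_t\ge\lambda_t$ throughout, that $\mu_t\le R\lambda_t$ on $W$, and that*

$$\Theta:=R\sum_{t\in W}D_t\le1.$$

*Then some $y\in E$ satisfies*

$$d(p_n,y)\le C(\sqrt\Theta+1/L),\qquad f(y)\le C/(L\mu_n),$$

*where $C$ depends only on $k$, the weights and $d(p_1,o)$.*

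**Proof.** Since $|W|\ge U/2$, there is $\sigma\in W$ with $RD_\sigma\le2/U$. Using (2.3) with $y=w_\sigma$, and then (3.2), we get

$$\rho_{\mu_\sigma}(p_\sigma)^2\le CRD_\sigma\le C/U.$$

Define $\bar p_\sigma=p_\sigma$ and $\bar p_{t+1}=M_{\mu_t}\bar p_t$, and put $z=\bar p_{n-L}$. Summing (3.4) gives $d^2(p_{n-L},z)\le C\Theta$.

Suppose that $\mu_t=\mu$ for $t_0\le t<t_1$. Nonexpansiveness and (3.3) give $d(\bar p_{t_1},M_\mu\bar p_{t_1})\le4\rho_\mu(\bar p_{t_0})$. The right side of (3.2) is at most $C\,d(p,o)\,d(p,p^+)$, and $d(\bar p_t,o)\le d(p_1,o)$. Therefore

$$\rho_\mu(\bar p_{t_1})^2+\mu f(J_\mu\bar p_{t_1})\le C\rho_\mu(\bar p_{t_0}).$$

Apply this on each of the at most $k$ intervals of constancy between $\sigma$ and $n-L$. Lowering the parameter does not increase $\rho$, so with $\mu=\mu_{n-L-1}$ we obtain

$$\rho_\mu(z)^2+\mu f(J_\mu z)\le CU^{-2^{-k}}=CL^{-4}.$$

For $n-L\le t<n$ we have $\lambda_t\le\mu$. Hence (3.3) gives $d(p_{t+1},z)\le d(p_t,z)+CL^{-2}$. The point $y=J_\mu z$ has the required properties. ∎

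**Theorem 3.3** *A positive sequence $\{\lambda_t\}$ is admissible in each of the following cases.*

*(a) $0<l_t\le\lambda_t\le u_t$, where $\{l_t\}$ is nonincreasing, $\{u_t\}$ is nondecreasing, and $u_t/l_t=O(\log\log t)$.*

*(b) $\{\lambda_t\}$ is nonincreasing and*

$$\limsup_{t\to\infty}\frac{\log(1/\lambda_t)}{\log\log t\,\log\log\log t}<\frac1{\log2}.\tag{3.6}$$

*(c) $\{\lambda_t\}$ is doubling and $\liminf\sqrt t\,\lambda_t>0$.*

**Proof.** In each case we construct the points $y_n$ of Lemma 3.1(ii).

For (a) and (b), fix $k$ and let $n$ be large. Put

$$L_0=\lceil\exp((\log\log n)^2)\rceil,\qquad L_{j+1}=L_j^{2^{k+2}}.$$

The largest $m$ with $L_m\le n/2$ satisfies

$$m\sim\frac{\log\log n}{(k+2)\log2}.\tag{3.7}$$

The windows $W_j=[n-L_{j+1},n-L_j)$, $0\le j<m$, are disjoint. Thus the numbers $E_j=\sum_{t\in W_j}D_t$ have sum at most $\varepsilon_n$.

(a) Take $k=1$, $\mu_t\equiv u_n$ and $R=u_n/l_n=O(m)$. Some $j$ has $E_j\le\varepsilon_n/m$, so $RE_j\to0$. Apply Lemma 3.2 with $L=L_j$.

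(b) By (3.6) and (3.7), we can fix $k$ so large that $\lambda_1/\lambda_n\le m^{km}$ for all large $n$. Put $Q_j=\lambda_{n-L_{j+1}}/\lambda_{n-L_j}$, so that $\prod Q_j\le\lambda_1/\lambda_n$. The inequality of arithmetic and geometric means gives

$$\min_jQ_j^{1/k}E_j\le(\lambda_1/\lambda_n)^{1/(km)}\,\frac{\varepsilon_n}m\le\varepsilon_n.$$

Take a minimizing $j$. For $n-L_{j+1}\le t\le n$, let $\mu_t$ be the smallest of the numbers

$$\lambda_{n-L_{j+1}}Q_j^{-i/k},\qquad 0\le i<k,$$

that is at least $\lambda_t$. Lemma 3.2 applies with $L=L_j$ and $R=Q_j^{1/k}$. It supplies $y_n$, because $L\mu_n\ge L_0\lambda_n\to\infty$.

(c) Let $n\ge4$ and $0\le h\le\sqrt n$. By (3.2),

$$d^2(p_{t+h},p_t)\le Ch\sum_{j=t}^{t+h-1}D_j.$$

Averaging over $t\in[n/2,n]$, we find $t_0$ in this interval with

$$d^2(p_{t_0+h},p_{t_0})\le Ch^2\varepsilon_n/n\le C\varepsilon_n.$$

For $t\ge n/2$, the doubling property, (3.4) and (3.2) give

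$$d^2(p_{t+h+1},p_{t+1})\le d^2(p_{t+h},p_t)+C(D_t+D_{t+h}).$$

Summing from $t_0$ to $n-1$, we obtain

$$d^2(p_{n+h},p_n)\le C\varepsilon_n\qquad(0\le h\le\sqrt n).\tag{3.8}$$

Choose such an $h$ with $D_{n+h}\le\varepsilon_n/\sqrt n$, and put $y_n=w_{n+h}$. Then $d(p_n,y_n)\to0$, and

$$f(y_n)\le\frac{C\varepsilon_n}{\sqrt n\,\lambda_{n+h}}\to0.\qquad∎$$

We now turn to the counterexamples. Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space. If $E=\mathcal H$, $S_2=G$, and the other five mappings are the identity, then (3.1) becomes

$$p_{t+1}=(1-\nu)p_t+\nu\,GJ_{\lambda_t}p_t.\tag{3.9}$$

All three examples come from one construction.

**Definition 5** *A schedule is a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$, called phases, with the following data.*

- *Phase $i$ has length $T_i$, an integer $N_i\ge4$, and speed $s_i=\sqrt{N_i}/T_i\le1$.*
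- *Each phase is declared free or locked.*
- *Infinitely many pairwise nonadjacent phases $i_1<i_2<\cdots$ are marked. They have $N_i=4$ and even length.*

Given a schedule and $\{\lambda_t\}$, put

$$\Lambda_i=\sum_{t\in I_i}\lambda_t,\qquad\lambda_i^-=\min_{t\in I_i}\lambda_t,\qquad B_k=\sum_{j<k}\big(T_{i_j}+2^j/\lambda^-_{i_j}\big).$$

Let $P_i=4^k$ if $i=i_k$, and let $P_i=1$ if $i$ is unmarked. Define

$$\Gamma_i=P_iT_is_i^2+\frac{P_is_i^2}{s_{i+1}}+\frac{P_{i+1}s_{i+1}^2}{s_i}+\begin{cases}s_{i+1}/s_i,&i\text{ free},\\ s_{i+1}\Lambda_{i+1}/\lambda_i^-,&i\text{ locked}.\end{cases}$$

The *cost* of the schedule is

$$\Gamma=\sum_i\Gamma_i+\sum_kB_k(s_{i_k}+\Lambda_{i_k}).$$

**Lemma 3.4** *There is $\epsilon_\nu>0$ with the following property. If $\{\lambda_t\}$ has a schedule of cost at most $\epsilon_\nu$, then there are a linear nonexpansive $G:\mathcal H\to\mathcal H$, a lower semi-continuous sublinear $f:\mathcal H\to[0,\infty]$ with $f(0)=0$, and $p_1\in\mathcal H$, such that (3.9) does not converge weakly.*

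**Proof.** We construct an approximate orbit and show that the true orbit stays near it. Constants in this proof depend only on $\nu$.

*Step 1: a chain of rotations.* Let $e,v_0,v_1,\dots$ be an orthonormal basis. Put $n_0=0$ and $n_i=N_1+\dots+N_i$. For phase $i$, write $N=N_i$ and $v^i_j=v_{n_{i-1}+j}$, and let $\mathcal H_i=\operatorname{span}\{v_0^i,\dots,v_N^i\}$. Define a skew-adjoint operator $K_i$, vanishing on $\mathcal H_i^\perp$, by

$$K_iv^i_j=\sqrt{(j+1)(N-j)}\,v^i_{j+1}-\sqrt{j(N-j+1)}\,v^i_{j-1}.$$

Differentiation shows that the curve

$$Y_i(\tau)=\sum_{j=0}^N\binom Nj^{1/2}\cos^{N-j}\tau\,\sin^j\tau\;v^i_j,\qquad0\le\tau\le\frac\pi2,$$

satisfies $Y_i'=K_iY_i$. It runs on the unit sphere from $v_{n_{i-1}}$ to $v_{n_i}$, and

$$\|K_i^2Y_i(\tau)\|=\|K_i^2v_0^i\|\le2N_i.$$

*Step 2: the marked phases.* Put $g_k=v_2^{i_k}$ and

$$\zeta_k=e+\sum_{j\ge k}2^{-j}g_j,\qquad z_k=\frac{\zeta_k}{\|\zeta_k\|},\qquad A_k=2^k\|\zeta_k\|,\qquad y_k=A_kg_k-z_k.$$

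Then $1\le\|\zeta_k\|^2\le4/3$. For $j\ge k$, both $\langle A_jg_j,z_k\rangle$ and $\langle z_j,z_k\rangle$ equal $\|\zeta_j\|/\|\zeta_k\|$. Hence

$$\langle A_kg_k,z_k\rangle=1,\qquad\langle y_j,z_k\rangle=0\quad(j\ge k).\tag{3.10}$$

For unmarked $i$, set $Z_i=Y_i$ and $\widetilde K_i=K_i$. For $i=i_k$, the coefficient of $g_k$ in $Y_i(\tau)$ is $h(\tau)=\sqrt6\cos^2\tau\sin^2\tau$, and we set

$$Z_i=Y_i+h\,(z_k-g_k),\qquad\widetilde K_i=L_kK_iL_k.$$

Here $L_k$ multiplies $g_k$ by $A_k$ and fixes the other basis vectors. The operator $\widetilde K_i$ is skew-adjoint and vanishes on $\mathcal H_i^\perp$. Since $K_i$ has zero diagonal, $\|\widetilde K_i\|\le C2^k$. By (3.10), the projection of $L_kZ_i$ onto $\mathcal H_i$ is $Y_i$, so

$$\widetilde K_iZ_i=L_kY_i'=Z_i'+h'y_k.\tag{3.11}$$

For every phase, let $\omega_i=\pi/(2T_i)$. For $t\in I_i$, put

$$\tau_t=(t-\min I_i)\,\omega_i,\qquad x_t=Z_i(\tau_t).$$

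Then $\langle x_t,e\rangle=0$ in unmarked phases. At the middle of phase $i_k$,

$$\langle x_t,e\rangle=\frac{\sqrt6}{4\|\zeta_k\|}>\frac12.\tag{3.12}$$

*Step 3: the mapping.* Put

$$O_i=\exp(2\omega_i\widetilde K_i/\nu),\qquad G=I+\frac12\sum_i(O_i-I).$$

The spaces $\mathcal H_i$ with indices of the same parity are mutually orthogonal. Thus $G$ is the average of two orthogonal operators, and is nonexpansive. Taylor's formula gives

$$\frac\nu2(O_i-I)Z_i(\tau)=\omega_i\widetilde K_iZ_i(\tau)+O(P_is_i^2).\tag{3.13}$$

Let $t\in I_i$. Since $Z_i(\pi/2)=Z_{i+1}(0)$, we also have $x_{t+1}-x_t=\omega_iZ_i'(\tau_t)+O(s_i^2)$.

The projections of $x_t$ onto $\mathcal H_{i-1}$ and $\mathcal H_{i+1}$ are $\cos^{N_i}\tau_t\,v_{n_{i-1}}$ and $\sin^{N_i}\tau_t\,v_{n_i}$. These are multiples of endpoints of $Z_{i-1}$ and $Z_{i+1}$, so (3.13) applies to them. Moreover,

$$\omega_{i-1}\widetilde K_{i-1}v_{n_{i-1}}=-\frac\pi2s_{i-1}v_{n_{i-1}-1},\qquad\omega_{i+1}\widetilde K_{i+1}v_{n_i}=\frac\pi2s_{i+1}v_{n_i+1}.$$

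Terms referring to phase $0$ are omitted. The only other nonzero projections occur when $i=i_k$, onto the spaces $\mathcal H_{i_j}$ with $j>k$. They have norm at most $2^{-j}$, so $\|(O_{i_j}-I)x_t\|\le Cs_{i_j}$.

Define $F_t$ by

$$\begin{aligned}\nu F_t={}&-\frac\pi2s_{i-1}\cos^{N_i}\tau_t\;v_{n_{i-1}-1}\\&+\mathbf 1_{\{i\text{ locked}\}}\frac\pi2s_{i+1}\sin^{N_i}\tau_t\;v_{n_i+1}+\mathbf 1_{\{i=i_k\}}\,\omega_ih'(\tau_t)y_k.\end{aligned}\tag{3.14}$$

The preceding computations and (3.11) give

$$\nu(Gx_t-x_t)=x_{t+1}-x_t+\nu F_t+\mathcal E_t,\tag{3.15}$$

where

$$\begin{aligned}\|\mathcal E_t\|\le C\Big[&P_is_i^2+P_{i-1}s_{i-1}^2\cos^{N_i}\tau_t\\&+\big(P_{i+1}s_{i+1}^2+\mathbf 1_{\{i\text{ free}\}}s_{i+1}\big)\sin^{N_i}\tau_t+\mathbf 1_{\{i=i_k\}}\sum_{j>k}s_{i_j}\Big].\end{aligned}$$

Since $\cos\tau\le\exp(-\tau^2/2)$ on $[0,\pi/2]$,

$$\sum_{t\in I_i}\big(\cos^{N_i}\tau_t+\sin^{N_i}\tau_t\big)\le2+\frac{CT_i}{\sqrt{N_i}}\le\frac C{s_i}.$$

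It follows that $\sum_t\|\mathcal E_t\|\le C\Gamma$.

The functions $\cos^N\tau$, $\sin^N\tau$ and $h'(\tau)$ have uniformly bounded size and variation on $[0,\pi/2]$. Also $\|y_k\|\le C2^k$ and $T_is_i\ge1$. Therefore

$$\sup_t\|F_t\|+\sum_t\|F_{t+1}-F_t\|\le C\sum_iP_is_i\le C\Gamma.\tag{3.16}$$

*Step 4: the function.* Let $\iota$ be the indicator function of the cone $\{x:\langle x,v_j\rangle\ge0\text{ for all }j\}$. This cone contains every $x_t$. Define

$$f(x)=\iota(x)+\sum_{i\text{ locked}}\frac{\pi s_{i+1}}{2\nu\lambda_i^-}\,|\langle x,v_{n_i+1}\rangle|+\sum_k\frac{|\langle x,y_k\rangle|}{\nu\lambda^-_{i_k}}.$$

This function is nonnegative, sublinear and lower semi-continuous, and $f(0)=0$.

Let $t\in I_i$. The vector $x_t$ is orthogonal to each of the three terms of (3.14); for the last one, use (3.10). Also $|\omega_ih'|\le\frac\pi4\cdot\frac{\sqrt6}2<1$. Hence, after division by $\nu\lambda_t$, these three terms are subgradients at $x_t$ of the corresponding summands of $f$.

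Only finitely many summands of $f$ can be nonzero at $x_t$. They are the summand of phase $i-1$, if that phase is locked, and those involving $y_j$ with $j<k$, if $i=i_k$. Choose a subgradient of each at $x_t$, and call their sum $V_t$. Zero is a subgradient of all remaining summands. Thus

$$F_t/\lambda_t+V_t\in\partial f(x_t),\qquad\|V_t\|\le C\Big[\mathbf 1_{\{i-1\text{ locked}\}}\frac{s_i}{\lambda^-_{i-1}}+\mathbf 1_{\{i=i_k\}}B_k\Big].$$

The inclusion says that $J_{\lambda_t}(x_t+F_t+\lambda_tV_t)=x_t$. Consequently,

$$\sum_t\|J_{\lambda_t}(x_t+F_t)-x_t\|\le\sum_t\lambda_t\|V_t\|\le C\Gamma.\tag{3.17}$$

*Step 5: the true orbit.* By (3.15),

$$(1-\nu)(x_t+F_t)+\nu Gx_t=x_{t+1}+F_t+\mathcal E_t.$$

Combining this with (3.16) and (3.17), we get

$$\sum_t\|M_{\lambda_t}(x_t+F_t)-(x_{t+1}+F_{t+1})\|\le C\Gamma.$$

Each $M_{\lambda_t}$ is nonexpansive. So the orbit starting at $p_1=x_1+F_1$ satisfies $\sup_t\|p_t-x_t\|\le C\Gamma$. If $C\Gamma\le1/8$, then $\langle p_t,e\rangle\le1/8$ infinitely often, while (3.12) gives $\langle p_t,e\rangle>3/8$ infinitely often. ∎

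**Theorem 3.5** *For each of the following sequences, (3.9) fails to converge weakly for some $G,f,p_1$ as in Lemma 3.4, although $0\in\Omega$.*

*(a) A suitable sequence with $\lambda_t\in\{l_t,u_t\}$, whenever $0<l_t\le u_t$, $l_t\downarrow0$, $\{u_t\}$ is nondecreasing, and*

$$\limsup_{t\to\infty}\frac{u_t}{l_t\log\log t}=\infty.$$

*(b) A suitable nonincreasing sequence for which the upper limit in (3.6) equals $1/\log2$.*

*(c) Every positive sequence with $\liminf_{n}\sqrt n\max_{n\le t\le8n}\lambda_t=0$.*

**Proof.** We construct schedules of arbitrarily small cost. Say that a phase has *level* $a$ if its speed is $2^{-a}$. All levels will be integers, at least $8$. Call a phase *regular* if $N_i=4$; its length is then $2^{a+1}$.

Suppose that phase $i$ is regular, free and of level $a$, and that phase $i+1$ is unmarked with level in $[5a/4,7a/4]$. Then

$$\Gamma_i\le5P_i2^{-a/4}.\tag{3.18}$$

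Any level $a'\ge5a/4$ can be reached from $a$ by such moves, through regular, free, unmarked phases. Indeed, replace the current level $b$ by $\lceil5b/4\rceil$ as long as the result is at most $4a'/5$. At the end, $5b/4\le a'<25b/16+5/4\le7b/4$.

We call this passage a *bridge*. Its cost, including the term $\Gamma_i$ of the phase it leaves, is at most $CP_i2^{-a/4}$, regardless of $a'$. Its intermediate phases have total length at most $2^{a'+1}$.

Begin with one regular, free, unmarked phase, of level so high that any bridge leaving it costs at most $\epsilon_\nu/2$. Then add stages $k=1,2,\dots$. Stage $k$ consists of a bridge followed by a finite list of phases. Only the last phase of the list is marked, and it is regular and free.

We charge to stage $k$ the cost of its list, the term $B_k(s_{i_k}+\Lambda_{i_k})$, and the bridge that will leave it. The number $B_k$ is known before the stage is chosen. It suffices to show that this charge can be made arbitrarily small, and hence at most $2^{-k-1}\epsilon_\nu$. In each case the first level of the list will be as large as we please, so the bridge to it exists.

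(a) Choose an integer $A\ge12$. Put $b_0=A$ and $b_{j+1}=\lfloor4b_j/3\rfloor$, so that $b_{j+1}\ge5b_j/4$. For large $n$, let $m$ be least with $2^{b_m}\ge n$. Then $m=O(\log\log n)$. Use regular phases of levels

$$5b_m,\ 3b_m,\ 5b_{m-1},\ 3b_{m-1},\ \dots,\ 5b_0,\ 3b_0.$$

These are alternately locked and free, starting with a locked one. Set $\lambda_t=l_t$ on the free phases of this list, and $\lambda_t=u_t$ elsewhere.

The phase preceding the list has level at least $20b_m/7$, so the list begins after time $n$. The locked phase of level $5b_j$ therefore has

$$\Gamma_i\le C4^k2^{-b_j}+2l_n/u_n.$$

The move from level $3b_{j+1}$ to level $5b_j$ is covered by (3.18). So the charge is at most

$$C(4^k+B_k)2^{-A/4}+2(m+1)\frac{l_n}{u_n}+B_k2^{3A+1}l_n.$$

First choose $A$ large. Then choose $n$ large along a sequence on which $(l_n/u_n)\log\log n\to0$.

(b) Put $\lambda_t=1$ on the initial phase. At stage $k$, let $\lambda_*$ be the last step size used, and put $b=2-1/(k+1)$. Choose large integers $A,R,m$, and use regular phases of levels

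$$\lceil Ab^m\rceil,\ \lceil Ab^{m-1}\rceil,\ \dots,\ A.$$

All but the last are locked. Keep $\lambda_t=\lambda_*$ on the bridge and on the first phase of the list. Divide the step size by $Rm$ on entering each later phase of the list.

For each of the $m$ locked phases, the last term of $\Gamma_i$ equals $2/(Rm)$. Also

$$\lceil Ab^{j+1}\rceil-2\lceil Ab^j\rceil\le1-(2-b)Ab^j.$$

Hence the charge is at most

$$C(4^k+B_k)\sum_{j\ge0}2^{-(2-b)Ab^j/4}+\frac2R+B_k2^{A+1}\lambda_*(Rm)^{-m}.$$

This is small if we choose $A$ and $R$ large, and then $m$ large.

From the first drop of this stage until the first drop of the next, we have $t\ge2^{Ab^m}$, and thus $\log\log t\ge m\log b$. During the same period,

$$\log(1/\lambda_t)\le m\log(Rm)+\log(1/\lambda_*).$$

By increasing $m$, we make the quotient in (3.6) at most $(1+1/k)/\log b$ throughout this period. Its upper limit is therefore at most $1/\log2$. It cannot be smaller, by Theorem 3.3(b).

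(c) Choose a positive integer $r$. For large $n$, choose $a$ with

$$n\le T:=2^{2a-r}<4n.$$

The list has two free phases. The first has length $T$ and $N=4^{a-r}$, so its level is $a$. The second is regular, of level $a+r$.

For large $n$, everything before the list, together with its second phase, takes at most $T$ steps. So the marked phase lies in $[T,2T]\subset[n,8n]$. Its length is $2^{a+r+1}\le2^{2+3r/2}\sqrt n$. The charge is at most

$$2^{1-r}+2^{r-a}+C(4^k+B_k)2^{-a/4}+B_k2^{2+3r/2}\sqrt n\max_{n\le t\le8n}\lambda_t.$$

Choose $r$ large, and then choose $n$ large along the sequence given by the hypothesis. ∎

**Corollary 3.6** *(i) Let $0<l_t\le u_t$, with $\{l_t\}$ nonincreasing and $\{u_t\}$ nondecreasing. All sequences with $l_t\le\lambda_t\le u_t$ are admissible if and only if $\inf l_t>0$ or $u_t/l_t=O(\log\log t)$.*

*(ii) Every nonincreasing positive sequence satisfying (3.6) is admissible. This becomes false if $<$ is replaced by $\le$.*

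*(iii) A doubling sequence is admissible if and only if $\liminf\sqrt t\,\lambda_t>0$.*

**Proof.** If $\inf\lambda_t>0$, which is the case treated in [1], take $y_n=w_n$ in Lemma 3.1(ii). The rest follows from Theorems 3.3 and 3.5. For (iii), note that a doubling sequence satisfies $\max_{n\le t\le8n}\lambda_t\le K^3\lambda_n$. ∎

Thus $t^{-1/2}$ is admissible, but $(t\log(t+1))^{-1/2}$ is not, although its squares have divergent sum. By Theorem 3.5(a), raising suitable terms of $t^{-1/2}$ to $1$ also destroys admissibility.

For multi-valued mappings, the selection rule matters. Following Nadler [18], consider selections satisfying

$$\begin{gathered}d(w'_{t+1},w'_t)\le d(p_{t+1},p_t),\qquad d(w''_{t+1},w''_t)\le d(w_{t+1},w_t),\\ d(w'''_{t+1},w'''_t)\le d(r_{t+1},r_t).\end{gathered}\tag{3.19}$$

They are obtained by always choosing a point nearest to the preceding selection.

**Corollary 3.7** *Let $\lambda_t=t^{-\theta}$ with $\theta\ge0$. Under the standing assumptions of this section, (3.1) with selections satisfying (3.19) Δ-converges to a point of $\Omega$ for all compact-valued data if and only if $\theta\le1/2$.*

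**Proof.** Single-valued mappings satisfy (3.19), so necessity follows from Theorem 3.5(c).

Let $\theta\le1/2$. By (2.1), (3.19), (2.4) and (3.2),

$$d(p_{t+2},p_{t+1})\le\max\{d(p_{t+1},p_t),\,d(w_{t+1},w_t)\}\le d(p_{t+1},p_t)+C\sqrt{D_t}/t.$$

Some $t\in[n/2,n]$ has $d(p_{t+1},p_t)\le C\sqrt{\varepsilon_n/n}$. By the Cauchy–Schwarz inequality, $\sum_{t\ge n/2}\sqrt{D_t}/t\le C\sqrt{\varepsilon_n/n}$. Hence $d(p_{t+1},p_t)\le C\sqrt{\varepsilon_n/n}$ for all $t\ge n$. This gives (3.8), and the proof ends as in Theorem 3.3(c). ∎

**Example 3.8** With unrestricted selections, no sequence $\lambda_t\to0$ guarantees convergence.

Fix a small $\epsilon>0$ and an orthonormal basis $e,v_1,v_2,\dots$ of $\mathcal H$. Choose successive disjoint intervals $I_k$ of even lengths $T_k$ with

$$\sum_k\Big(\frac1{T_k}+\sum_{t\in I_k}\lambda_t\Big)<\epsilon.$$

Let $x_t$ rest at $v_k$ until $I_k$ begins. During $I_k$, let it move in equal steps along quarter circles from $v_k$ to $e$ to $v_{k+1}$. Let $O_t$ rotate the plane of $x_t,x_{t+1}$ in the direction of motion, by $1/\nu$ times the angle between them. Take $O_t=I$ while $x_t$ rests. Put

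$$S_2x=\overline{\operatorname{conv}}\{x,O_1x,O_2x,\dots\},\qquad f(x)=\frac12\langle x,e\rangle^2+\frac12\sum_kc_k\langle x,v_k\rangle^2,$$

where the $c_k\in(0,1]$ are so small that $\sum\lambda_t\|\nabla f(x_t)\|<2\epsilon$. Let the other five mappings be the identity.

The mapping $S_2$ is nonexpansive. Its values are compact and convex, since $\|O_t-I\|\to0$. Also $\Omega=\{0\}$ and $S_20=\{0\}$. With the selection $w_t''=O_tw_t$, step $t$ is a nonexpansive mapping. It sends $x_t$ to within $\lambda_t\|\nabla f(x_t)\|+C\|x_{t+1}-x_t\|^2$ of $x_{t+1}$. So $p_1=x_1$ gives $\sup\|p_t-x_t\|\le C\epsilon$, and $\langle p_t,e\rangle$ does not converge.

Finally, the value $+\infty$ in our single-valued examples cannot be avoided when $\sum\lambda_t=\infty$.

**Proposition 3.9** *If the $S_j$ are single-valued, $f$ is real-valued and $\sum\lambda_t=\infty$, then $\{p_t\}$ Δ-converges to a point of $\Omega$.*

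**Proof.** Let $\{p_{t_k}\}$ Δ-converge to $z$. By (3.2) and Lemma 2.2(i), the six mappings fix $z$. Then (2.1) and (2.3) give

$$d^2(p_{t+1},z)\le d^2(p_t,z)+2\lambda_tf(z).$$

Let $t_k'\ge t_k$ be the first time with $f(w_{t_k'})\le\sqrt{\varepsilon_{t_k}}+1/k$. By (3.2), this time exists and $\sum_{t_k\le t<t_k'}\lambda_t\to0$. By (2.3), $d(p_{t_k'},J_1p_{t_k'})\to0$. After passing to a subsequence, $\{p_{t_k'}\}$ therefore Δ-converges to some $x\in\Omega$. If $x\ne z$, then

$$\limsup d(p_{t_k'},z)\le\limsup d(p_{t_k},z)<\lim d(p_t,x)<\limsup d(p_{t_k'},z),$$

which is impossible. So $z\in\Omega$, and Lemma 2.2(ii) applies. ∎

## 4. Conclusion

For constant weights and single-valued mappings, Corollary 3.6 shows how far the hypothesis $\lambda_t\ge\lambda>0$ of [1, Theorem 3.2] can be relaxed. It gives exact criteria for steps between monotone bounds and for doubling steps, and the exact critical constant for nonincreasing steps. The convergence results hold in every complete CAT(0) space, while the matching examples need only one linear mapping of a Hilbert space. For compact-valued mappings with the endpoint condition, Nadler's rule preserves the critical exponent $1/2$, and unrestricted selections allow no vanishing sequence of steps. We have not determined the thresholds for weights that vary with $t$.
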